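# Optimal Query Complexity of Quantum Substructuring for the Poisson Problem with Bounded Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Substructuring replaces a finite element system by a Schur complement system on the interface $\Gamma$ between subdomains. Fressart, Nowak and Spillane have suggested that this could lower the cost of quantum domain decomposition. We determine how low the cost can be when it is measured in queries to the diffusion coefficient. The setting is theirs: $\mathbb Q_1$ elements on a Cartesian mesh with $\mathcal N$ unknowns, relative mesh size $h$ and relative overlap $\delta$. The dimension $d\ge2$ and the contrast are fixed, there are at least two subdomains, and the accuracy $\epsilon$ is below a constant.

First, we prove that $\Theta(\mathcal N\min\{1,\delta+h\epsilon^{-1/d}\})$ quantum queries are necessary and sufficient to output the interface solution classically, to energy accuracy $\epsilon$, for a worst-case load. There is no logarithmic factor. For minimal overlap and $\epsilon\ge h^d$, this is $\Theta(|\Gamma|\epsilon^{-1/d})$. Second, the whole Schur complement can be obtained to spectral accuracy $\epsilon$ at the same cost, whereas a classical algorithm needs $\Omega(\mathcal N\min\{1,\delta+h\epsilon^{-2/d}\})$ queries. Finally, we treat the wirebasket in three dimensions up to logarithmic factors. We do not bound gate counts.

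**Contents.** 1. Introduction. 2. Finite element setting. 3. Domain decomposition. 4. Quantum algorithm. 5. Lower bounds. 6. Conclusions.

## 1. Introduction

Simulating a heterogeneous material requires a mesh that resolves the material, and merely reading the coefficient on such a mesh is expensive. Quantum algorithms can avoid this cost when a single number is wanted. Montanaro and Pallister [19] analyzed the quantum finite element method from this point of view. Deiml and Peterseim [8] then used the BPX preconditioner to estimate suitable functionals to accuracy $\epsilon$ at a cost of $1/\epsilon$, up to logarithms. Fressart, Nowak and Spillane [10] carried this approach over to the two-level Additive Schwarz preconditioner.

In [10, Sec. 3.4], they propose a further step. The quantum computer would handle only the interface unknowns, the interiors would be recovered by classical local solves, and the accuracy could be raised by iterative refinement [14]. The output is then a classical vector indexed by $\Gamma$. One estimation per interface unknown costs at least of the order of $|\Gamma|/\epsilon$ queries, and state tomography has the same scaling [2]. Iterative refinement suggests that $|\Gamma|\log(1/\epsilon)$ might be possible.

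The contribution of this work is to find the true cost. For fixed dimension $d\ge2$, fixed contrast, minimal overlap and small $\epsilon\ge h^d$, the worst-case number of coefficient queries is
$$\Theta\big(|\Gamma|\,\epsilon^{-1/d}\big).$$
This is the number of elements within $\epsilon^{-1/d}$ mesh widths of the interface. No smoothness or periodicity of the coefficient is assumed. The same number of queries yields the entire Schur complement, and for that task it is polynomially smaller than the classical cost. For example, let $d=2$ and $\epsilon=h$, with $N$ subdomains. A classical algorithm must read a constant fraction of the roughly $Nh^{-2}$ elements, while the quantum cost is $\Theta(Nh^{-3/2})$.

The closest algorithm is that of Balazi, Deiml and Peterseim [4], who assemble a classical coarse model from quantum estimates of local quantities. Heinrich [12] studied the quantum query complexity of computing an elliptic solution on a submanifold, with a known smooth operator and queries to the right-hand side. Low [17, Sec. 7.3] estimates a linear prediction from a Schur complement model. For graphs, Li and Schild [16] represent a Schur complement with $O(|\Gamma|\log|\Gamma|/\epsilon^2)$ edges, after reading the whole graph. Quantum sparsification [3] saves queries on dense graphs, but not on meshes. To our knowledge, neither our upper bound nor our lower bounds were known.

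Several ingredients are borrowed. Grading away from a boundary is the principle of the boundary concentrated finite element method [13]. Decaying, energy-minimizing coarse functions come from [18], and their penalized form from [6]. We prove decay by the method of Combes and Thomas [7]. The quantum step relies on the state conversion theorem of [15]. What connects the two sides is the observation that Alessandrini's identity from inverse problems [1], suitably weighted, is a feasible solution of the dual adversary program. The lower bounds use the influence method of Shi [20] and a chain argument in the spirit of Erdős [9].

Section 2 fixes the discretization and the query model. Section 3 defines the substructuring problems and builds a graded coarse problem. Section 4 gives a quantum algorithm for an arbitrary set $\Gamma$ (Theorem 4.4). Section 5 proves the lower bounds and the final result (Theorem 5.3).

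**Notation.** We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $d$ and on the contrast $\chi$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Distances between points are taken in the maximum norm, and $Q(x,R)$ is the open ball of center $x$ and radius $R$. For a positive semidefinite matrix $M$, we set $\|y\|_M^2=y^\top My$ and denote the pseudoinverse by $M^+$. The center of an element $K$ is $x_K$.

## 2. Finite element setting

### 2.1. Poisson equation

Fix $d\ge2$ and $\chi>1$. All errors will be relative, so we take the mesh width as the unit of length. The domain $\Omega=\prod_{s=1}^d(0,n_s)$ is meshed by unit cubes. Let $V_L$ be the space of continuous piecewise $\mathbb Q_1$ functions that vanish on $\partial\Omega$. We identify functions with their nodal vectors, and loads with linear functionals.

On each element $K$, the coefficient is a constant symmetric matrix $\rho_K$ with $I\preceq\rho_K\preceq\chi I$. The stiffness matrix $A=A_\rho$ represents
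$$a_\rho(u,v)=\int\rho\,\nabla u\cdot\nabla v,$$
and the linear system is $Au=b$. In these units, $\|A\|\lesssim1$.

### 2.2. Access to the coefficient

The values $\rho_K$ belong to a known finite set $\Sigma$ that contains $I$ and $\chi I$. No constant will depend on $\Sigma$. A *query* is one use of the oracle
$$|K\rangle|j\rangle\mapsto|K\rangle\,|j+\operatorname{label}(\rho_K)\bmod|\Sigma|\rangle,$$
of its inverse, or of a controlled version. Reading a value classically also counts as a query. All other operations are free. An algorithm must succeed with probability at least $2/3$ for every $\rho$.

## 3. Domain decomposition

### 3.1. Geometry of the subdomains and of the interface

We use the geometry of [10, Sec. 3.1]. Each subdomain is a cube of side $n=2^L\ge8$, and $h=1/n$. There are $N_s$ subdomains in direction $s$, and $N=\prod_sN_s$. Neighbors overlap by an integer number $\nu=2\delta n$ of elements, with $0\le\delta\le1/4$. Thus $n_s=N_sn-(N_s-1)\nu\ge n$, and the number of unknowns is $\mathcal N\asymp Nn^d$.

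The *interface* is the set of interior vertices that lie in the closure of at least two subdomains. These are the interior vertices with
$$x_s\in[\,j(n-\nu),\ j(n-\nu)+\nu\,]\quad\text{for some }s\text{ and some }1\le j<N_s. \tag{3.1}$$
We speak of *minimal overlap* when $\delta\le h$.

### 3.2. Two substructuring problems

Until Section 5.3, $\Gamma$ is any nonempty set of interior vertices. The Schur complement $S$ of $A$ on $\Gamma$ satisfies, for $g,\mu\in\mathbb R^\Gamma$,
$$g^\top Sg=\min_{v\in V_L,\ v|_\Gamma=g}a_\rho(v,v),\qquad \mu^\top S^{-1}\mu=\max_{v\in V_L}\big[2\mu(v)-a_\rho(v,v)\big]. \tag{3.2}$$
For $0<\epsilon\le1/2$, we consider two problems. Both have a classical output.

- **(I) Interface solve.** Given a known load $b\in\mathbb R^{\mathcal N}$, output $\tilde u\in\mathbb R^\Gamma$ with $\|\tilde u-u_\Gamma\|_S\le\epsilon\|u\|_A$, where $u=A^{-1}b$ and $u_\Gamma=u|_\Gamma$.
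- **(C) Static condensation.** Output a symmetric matrix $\tilde S$ with $(1-\epsilon)S\preceq\tilde S\preceq(1+\epsilon)S$.

If $b$ is supported on $\Gamma$, then $u_\Gamma=S^{-1}b$ and $\|u\|_A=\|u_\Gamma\|_S$. For such loads, a solution of (C) with accuracy $\epsilon/2$ gives a solution $\tilde S^{-1}b$ of (I) with accuracy $\epsilon$.

Our upper bound is expressed through
$$\Lambda_\epsilon(\Gamma)=\sum_{K}\min\Big\{1,\ \frac1{\epsilon\,(1+d_\Gamma(x_K))^{d}}\Big\},\qquad d_\Gamma(x)=\min\{n,\operatorname{dist}(x,\Gamma)\}, \tag{3.3}$$
where the sum is over the elements of $\Omega$.

### 3.3. Periodic form of the system

We remove the boundary by reflection. Let $\mathbb T=\prod_s\mathbb R/2n_s\mathbb Z$, and let $V$ be the $\mathbb Q_1$ space on $\mathbb T$. Let $\sigma$ range over the $2^d$ diagonal sign matrices. Extend the coefficient by $\rho(\sigma x)=\sigma\rho(x)\sigma$. A query on $\mathbb T$ is then one query on $\Omega$.

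Set $\Gamma^\sharp=\bigcup_\sigma\sigma\Gamma$. The function $\min\{n,\operatorname{dist}(\cdot,\Gamma^\sharp)\}$ is the even extension of $d_\Gamma$, and we still call it $d_\Gamma$.

For $u\in V_L$, let $u^\sharp\in V$ be the extension that is odd in every coordinate. For $v\in V$, the odd part $v^{\rm o}=2^{-d}\sum_\sigma(\det\sigma)\,v\circ\sigma$ restricts to an element of $V_L$. By symmetry, $u=A^{-1}b$ satisfies
$$\int_{\mathbb T}\rho\,\nabla u^\sharp\cdot\nabla v=2^d\,b(v^{\rm o}|_\Omega)=:b^\sharp(v)\qquad\forall v\in V. \tag{3.4}$$
Until the end of Section 4, $a_\rho$ denotes the form on $\mathbb T$.

### 3.4. A graded coarse problem

Let $k\ge4$ be a parameter. It is fixed after Lemma 3.1, and until then no implied constant depends on it. Define the local radius
$$r(x)=1+d_\Gamma(x)/k.$$
It is $1/k$-Lipschitz. Since $2r\le n$, each ball $Q(x,2r(x))$ is a cube embedded in $\mathbb T$.

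We use two families of points $x_i$, indexed together by a finite set $\mathcal I$. For both, put
$$r_i=r(x_i),\qquad Q_i=Q(x_i,r_i),\qquad Q_i^*=Q(x_i,2r_i),\qquad c_i=r_i^{d-2}.$$

- The first is a maximal family for which the balls $Q(x_i,r_i/4)$ are disjoint. Here $\phi_i(v)$ is the mean of $v$ over $Q_i$.
- The second is $\Gamma^\sharp$. Here $r_i=c_i=1$ and $\phi_i(v)=v(x_i)$.

The cubes $Q_i$ of the first family cover $\mathbb T$. Indeed, for any $x$, maximality gives an $i$ with $|x-x_i|<(r(x)+r_i)/4\le r_i/2+|x-x_i|/16$.

On $Q_i^*$ we have $r_i/2\le r\le3r_i/2$. A volume count with the disjoint balls then shows that each point lies in $\lesssim1$ of the cubes $Q_i^*$. Every element that meets $Q_i$ is contained in $Q_i^*$.

For both families, $\phi_i(1)=1$. Moreover, for $v\in V$,
$$|\phi_i(v)|\lesssim r_i^{-d}\|v\|_{L^1(Q_i)},\qquad c_i^{1/2}|\phi_i(v)|\le C_0\|v/r\|_{L^2(Q_i)}, \tag{3.5}$$
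where $C_0\ge1$ depends only on $d$. For point values, this is the equivalence of norms on $\mathbb Q_1$.

Introduce
$$B_\rho(u,v)=a_\rho(u,v)+\sum_ic_i\phi_i(u)\phi_i(v),\qquad \|v\|_{*,U}^2=\int_U|\nabla v|^2+r^{-2}v^2,$$
and write $\|v\|_*=\|v\|_{*,\mathbb T}$. By (3.5), and by the Poincaré inequality on the cubes of the first family,
$$B_\rho(v,v)\asymp\|v\|_*^2. \tag{3.6}$$

For a functional $f$, let $B_\rho^{-1}f\in V$ be the solution of $B_\rho(\psi,\cdot)=f$. The coarse basis functions are $\psi_i=B_\rho^{-1}(c_i\phi_i)$. Since $B_\rho(1,\cdot)=\sum_ic_i\phi_i$, they satisfy $\sum_i\psi_i=1$.

The coarse matrix $\hat A$ is defined on $\mathbb R^{\mathcal I}$ by
$$y^\top\hat Ay=\min_{v\in V}\Big[a_\rho(v,v)+\sum_ic_i\big(y_i-\phi_i(v)\big)^2\Big]. \tag{3.7}$$
The minimizer is $\sum_iy_i\psi_i$. Hence $\hat A=\operatorname{diag}(c_i)-(g_{ij})$, with $g_{ij}=c_i\phi_i(\psi_j)=g_{ji}$. The kernel of $\hat A$ consists of the constant vectors, so
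$$y^\top\hat Ay=\sum_{\{i,j\}}g_{ij}\,(y_i-y_j)^2. \tag{3.8}$$
The quantum algorithm will estimate the numbers $g_{ij}$.

### 3.5. Decay and stability

A functional $f$ is *attached to $i$* if $|f(v)|\le C_0c_i^{1/2}\|v\|_{*,Q_i}$ for all $v\in V$. By (3.5), $c_i\phi_i$ is attached to $i$. A weight $w>0$ is *$\beta$-admissible* if
$$|\log w(y)-\log w(x)|\le\beta\,|x-y|/r(x)\qquad\text{whenever }|x-y|\le2r(x).$$

**Lemma 3.1 (Weighted decay).** *There is $\beta\in(0,1]$, depending only on $d$ and $\chi$, with the following property. If $w$ is $\beta$-admissible, $f$ is attached to $i$ and $\psi=B_\rho^{-1}f$, then*
$$\sum_Kw(x_K)^2\|\nabla\psi\|_{L^2(K)}^2\lesssim c_i\,w(x_i)^2 .$$

*Proof.* Let $W:V\to V$ multiply nodal values by $w$, and let $v\in V$.

At a vertex $z$ of $K$, the function $w(x_K)^{\mp1}W^{\pm1}v-v$ has modulus $\lesssim\beta|v(z)|/r(x_K)$. By equivalence of norms on $K$, and since $r\ge1$,
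$$\|w(x_K)^{\mp1}W^{\pm1}v-v\|_{*,K}\lesssim\beta\|v\|_{*,K}. \tag{3.9}$$
At a vertex $z\in Q_j^*$, the function $w(x_j)^{\mp1}W^{\pm1}v-v$ has modulus $\lesssim\beta|v(z)|$. By (3.5),
$$c_j^{1/2}\,\big|w(x_j)^{\mp1}\phi_j(W^{\pm1}v)-\phi_j(v)\big|\lesssim\beta\|v\|_{*,Q_j^*}.$$

In each term of $B_\rho(W^{-1}v,Wv)$, the factors $w(x_K)^{\pm1}$ or $w(x_j)^{\pm1}$ cancel. Summing over $K$ and $j$ gives
$$|B_\rho(W^{-1}v,Wv)-B_\rho(v,v)|\lesssim\beta\|v\|_*^2.$$
By (3.6), we can choose $\beta$ so that $\|v\|_*^2\lesssim B_\rho(W^{-1}v,Wv)$ for all $v$.

Now take $v=W\psi$. Using (3.9) on the elements that meet $Q_i$, we get
$$\|v\|_*^2\lesssim f(Wv)\lesssim c_i^{1/2}w(x_i)\|v\|_*.$$
Finally, (3.9) applied to $\psi=W^{-1}v$ gives $w(x_K)\|\nabla\psi\|_{L^2(K)}\lesssim\|v\|_{*,K}$. ∎

From now on,
$$p=5d+4,\qquad k=2(p+d)/\beta.$$
Thus $k$ depends only on $d$ and $\chi$. Define
$$\omega_i(x)=1+\frac{|x-x_i|}{kr_i},\qquad \omega_{ij}=1+\frac{|x_i-x_j|}{k\min\{r_i,r_j\}},\qquad \eta_{ij}=\min\{c_i,c_j\}\,\omega_{ij}^{-3d-3}.$$
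The Lipschitz bound on $r$ gives
$$r(x)\le r_i\,\omega_i(x),\qquad \max\{r_i/r_j,\ r_j/r_i\}\le\omega_{ij}. \tag{3.10}$$

The next lemma shows that an error of order $\epsilon\eta_{ij}$ can be tolerated in every $g_{ij}$.

**Lemma 3.2 (Stability of the coarse matrix).** *For every $i\in\mathcal I$,*
$$\sum_{j:\,r_j\ge r_i}\omega_{ij}^{-d-1}\lesssim1,\qquad \sum_j\eta_{ij}\lesssim c_i. \tag{3.11}$$
*For every $y\in\mathbb R^{\mathcal I}$,*
$$\sum_{i,j}\eta_{ij}(y_i-y_j)^2\lesssim y^\top\hat Ay. \tag{3.12}$$

*Proof.* Fix $i$. The balls $Q(x_j,\min\{r_i,r_j\})\subset Q_j$ have bounded overlap, and $\omega_i\le2\omega_{ij}$ on the $j$-th ball. Since $\int_{\mathbb T}\omega_i^{-d-1}\lesssim r_i^d$, we obtain
$$\sum_j\min\{1,r_j/r_i\}^d\,\omega_{ij}^{-d-1}\lesssim1 .$$
This contains the first bound in (3.11). With (3.10), it gives $\sum_j\omega_{ij}^{-2d-1}\lesssim1$, and hence the second.

Let $v$ be the minimizer in (3.7), and set $e_i=y_i-\phi_i(v)$. By (3.11),
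$$\sum_{i,j}\eta_{ij}(e_i^2+e_j^2)\lesssim\sum_ic_ie_i^2\le y^\top\hat Ay.$$
It remains to treat the differences $\phi_i(v)-\phi_j(v)$.

Let $\mathcal M(x)$ be the supremum of the means of $|\nabla v|$ over the balls that contain $x$. Lebesgue measure on $\mathbb T$ is doubling with constant $2^d$. The Hardy–Littlewood theorem [11, Ch. 2] therefore gives $\|\mathcal M\|_{L^2}\lesssim\|\nabla v\|_{L^2}$.

Suppose that $r_i\le r_j$. The ball $U=Q(x_i,R)$ with $R=|x_i-x_j|+r_j\lesssim r_i\omega_{ij}$ contains $Q_i\cup Q_j$. Up to a null set, $U$ is a box with sides at most $2R$. Subtract the mean of $v$ over $U$, then apply (3.5) and the $L^1$ Poincaré inequality on this box:
$$|\phi_i(v)-\phi_j(v)|\lesssim r_i^{-d}R\,\|\nabla v\|_{L^1(U)}\lesssim r_i\,\omega_{ij}^{d+1}\inf_{Q_i}\mathcal M .$$
Consequently,
$$\eta_{ij}\big(\phi_i(v)-\phi_j(v)\big)^2\lesssim\omega_{ij}^{-d-1}\int_{Q_i}\mathcal M^2.$$
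Sum over the $j$ with $r_j\ge r_i$ using (3.11), and then over $i$. The total is $\lesssim\|\nabla v\|_{L^2}^2\le y^\top\hat Ay$. ∎

## 4. Quantum algorithm

The algorithm reads a layer of elements around $\Gamma$. It then estimates all the coarse entries in a single quantum computation.

### 4.1. Preliminaries

Let $\mathcal D$ be a set of coefficients with values in $\Sigma$, and let $M$ be a matrix indexed by $\mathcal D\times\mathcal D$ with zero diagonal. Consider factorizations by Hilbert space vectors,
$$M_{\rho\rho'}=\sum_{K:\ \rho_K\ne\rho'_K}\langle X_{\rho,K},Y_{\rho',K}\rangle .$$
Let $\gamma(M)$ be the least possible value of
$$\Big(\max_\rho\sum_K\|X_{\rho,K}\|^2\Big)^{1/2}\Big(\max_\rho\sum_K\|Y_{\rho,K}\|^2\Big)^{1/2}.$$
After balancing the two factors, this is the filtered $\gamma_2$ norm of [15, Def. 3.1]. It is a norm. Tensor products show that multiplying the entries of $M$ by $\langle\alpha_\rho,\alpha'_{\rho'}\rangle$ multiplies $\gamma(M)$ by at most $\max\|\alpha_\rho\|\max\|\alpha'_\rho\|$.

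For a function $G:\mathcal D\to\mathbb R$, we write $\gamma(G)$ for the norm of the matrix $G(\rho)-G(\rho')$.

**Theorem 4.1 (State generation [15, Thm. 4.1]).** *Let $(\Theta_\rho)_{\rho\in\mathcal D}$ be unit vectors, and let $M_{\rho\rho'}=1-\langle\Theta_\rho,\Theta_{\rho'}\rangle$. With $O(1+\gamma(M))$ queries, one can prepare a state whose overlap with $\Theta_\rho$ is at least $0.99$, for every $\rho\in\mathcal D$. The constant is absolute.*

The cited statement, with error $0.01$, covers $\gamma(M)>0.01$. Otherwise any fixed $\Theta_{\rho_0}$ has the required overlap.

We deduce a real-valued analogue of the direct sum theorem [15, Cor. 5.3]. It needs no union bound, and it allows an individual estimate to cost much less than one query.

**Lemma 4.2 (Simultaneous estimation).** *Let $G_1,\dots,G_J:\mathcal D\to\mathbb R$ and $\tau_1,\dots,\tau_J>0$. With*
$$O\Big(1+\sum_j\gamma(G_j)/\tau_j\Big)$$
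*queries, one can output numbers $\tilde G_j$ such that, with probability at least $2/3$, $|\tilde G_j-G_j(\rho)|\le\tau_j$ for all $j$.*

*Proof.* We use the cosine window familiar from phase estimation [5]. Let $\vartheta_t(s)=\cos(\pi(s-t)/2)$ for $|s-t|\le1$, and $\vartheta_t(s)=0$ otherwise. Then $\vartheta_t\in H^1(\mathbb R)$, with $\|\vartheta_t\|=1$ and $\|\vartheta_t'\|=\pi/2$ in $L^2$.

The overlap of two windows depends only on $t-t'$. Differentiating in this variable gives
$$1-\langle\vartheta_t,\vartheta_{t'}\rangle=(t-t')\int_0^1\langle\vartheta'_{\lambda t},\vartheta_{\lambda t'}\rangle\,d\lambda. \tag{4.1}$$
The integral is an inner product in $L^2([0,1]\times\mathbb R)$ of two vectors of norms $\pi/2$ and $1$.

Set $t_j=G_j(\rho)/\tau_j$, $t_j'=G_j(\rho')/\tau_j$ and $\Theta_\rho=\bigotimes_j\vartheta_{t_j}$. Telescoping gives
$$1-\langle\Theta_\rho,\Theta_{\rho'}\rangle=\sum_j\big(1-\langle\vartheta_{t_j},\vartheta_{t'_j}\rangle\big)\prod_{l<j}\langle\vartheta_{t_l},\vartheta_{t'_l}\rangle .$$
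By (4.1), this matrix has norm $\gamma\le\frac\pi2\sum_j\gamma(G_j)/\tau_j$. The finitely many states $\Theta_\rho$ span a finite-dimensional space, so Theorem 4.1 applies.

The supports of the $\Theta_\rho$ generate a finite partition of $\mathbb R^J$. Measure the cell of this partition, choose a point $s$ in it, and output $\tilde G_j=\tau_js_j$. On the exact state, $s$ lies in the support of $\Theta_\rho$, so all the estimates are correct. On the prepared state, this has probability at least $0.99^2$. ∎

### 4.2. Sensitivity of the coarse entries

Define
$$\zeta(x)=\min\{1,\epsilon\,r(x)^d\},\qquad \mathcal L=\{K:\zeta(x_K)<1\}.$$
The set $\mathcal L$ is the layer that is read. Let $\mathcal D$ be the set of coefficients that take prescribed values on $\mathcal L$.

**Lemma 4.3 (Adversary bound for one entry).** *Let $f$ and $f'$ be independent of $\rho$ and attached to $i$ and $j$ respectively, with $r_i\le r_j$. On $\mathcal D$, the function $G(\rho)=f'(B_\rho^{-1}f)=f(B_\rho^{-1}f')$ satisfies*
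$$\gamma(G)\lesssim\eta_{ij}\,\zeta(x_i)\,\omega_{ij}^{-d-1}.$$

*Proof.* Put $\psi=B_\rho^{-1}f$ and $\psi'=B_{\rho'}^{-1}f'$. Then $G(\rho)=B_{\rho'}(\psi',\psi)$ and $G(\rho')=B_\rho(\psi,\psi')$. Subtracting gives Alessandrini's identity,
$$G(\rho)-G(\rho')=\sum_{K:\ \rho_K\ne\rho'_K}\int_K(\rho'-\rho)\nabla\psi\cdot\nabla\psi'.$$
This is a factorization of the required form. For $K\notin\mathcal L$, take in $L^2(K)^{2d}$
$$X_{\rho,K}=\omega_i(x_K)^{p}\,(\nabla\psi,\,-\rho\nabla\psi),\qquad Y_{\rho',K}=\omega_i(x_K)^{-p}\,(\rho'\nabla\psi',\,\nabla\psi').$$
For $K\in\mathcal L$, where $\rho_K=\rho'_K$, take both vectors to be zero.

Let $|x-y|\le2r(x)$. By (3.10), both $r(y)/r(x)$ and $\omega_i(y)/\omega_i(x)$ differ from $1$ by at most $|x-y|/(kr(x))\le1/2$. Their logarithms are thus at most $2|x-y|/(kr(x))$ in modulus. By the choice of $k$, the weights $\zeta\omega_i^p$ and $\omega_i^{-p}$ are $\beta$-admissible.

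Since $\zeta(x_K)=1$ for $K\notin\mathcal L$, Lemma 3.1 and (3.10) give
$$\sum_K\|X_{\rho,K}\|^2\lesssim c_i\,\zeta(x_i)^2,\qquad \sum_K\|Y_{\rho',K}\|^2\lesssim c_j\,\omega_{ij}^{-2p}\le c_i\,\omega_{ij}^{2d-2p}.$$
Hence $\gamma(G)\lesssim c_i\zeta(x_i)\omega_{ij}^{-4d-4}$, which is the claim. ∎

### 4.3. Condensation onto an arbitrary set

**Theorem 4.4 (Upper bound).** *Fix $d\ge2$ and $\chi>1$. For every nonempty set $\Gamma$ of interior vertices and every $0<\epsilon\le1/2$, problem (C) can be solved with $\lesssim\Lambda_\epsilon(\Gamma)$ quantum queries. The same holds for problem (I), for every load.*

*Proof.* Let $\epsilon'=c\epsilon$, where $c>0$ is a sufficiently small constant depending on $d$ and $\chi$.

*Splitting the load.* This step is needed only for (I). By (3.4) with $\rho=I$, we have $b^\sharp(v)=\int F\cdot\nabla v$ for the known field $F=\nabla(A_I^{-1}b)^\sharp$. Since $A\preceq\chi A_I$, we have $\|F\|_{L^2}\lesssim\|u\|_A$.

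Write $F=\sum_iF_i$, where the $F_i$ are carried by disjoint subsets of the cubes $Q_i$. Set
$$\alpha_i=c_i^{-1/2}\|F_i\|_{L^2},\qquad f_i(v)=\alpha_i^{-1}\int F_i\cdot\nabla v,\qquad f_{ij}=f_i(\psi_j),$$
with $f_i=0$ if $F_i=0$. The functional $f_i$ is attached to $i$.

*The queries.* Read $\rho$ on $\mathcal L$. Then apply Lemma 4.2 on the corresponding set $\mathcal D$ to all $g_{ij}$ and $f_{ij}$ with $i\ne j$, with tolerances $\epsilon'\eta_{ij}$. Each of these quantities has the form treated in Lemma 4.3. Charge each pair to its index of smaller radius. By (3.11), the number of queries is
$$\lesssim1+|\mathcal L|+\epsilon^{-1}\sum_i\zeta(x_i).$$

Let $\varphi=\min\{1,1/(\epsilon r^d)\}$. We have $\varphi(x_K)=1$ for $K\in\mathcal L$, and
$$\epsilon^{-1}\zeta(x_i)=r_i^d\varphi(x_i)\lesssim\int_{Q_i}\varphi.$$
The cubes have bounded overlap, $r\ge(1+d_\Gamma)/k$, and $\Lambda_\epsilon(\Gamma)\gtrsim1$. The number of queries is therefore $\lesssim1+\sum_K\varphi(x_K)\lesssim\Lambda_\epsilon(\Gamma)$.

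Assume now that all the estimates are correct. Define $\tilde A$ by (3.8), with the estimates in place of the $g_{ij}$. By (3.12),
$$|y^\top(\tilde A-\hat A)y|\lesssim\epsilon'\,y^\top\hat Ay\qquad\forall y. \tag{4.2}$$
In particular, $\tilde A$ is positive semidefinite and has the same kernel as $\hat A$.

*Solution of (C).* For $\mu\in\mathbb R^\Gamma$, the functional $\mu^\sharp$ in (3.4) is a combination of point values on $\Gamma^\sharp$. We view it as a vector in $\mathbb R^{\mathcal I}$ whose entries sum to zero. In (3.7), substitute $y_i=\phi_i(v)+e_i$, and maximize over $v$ and $e$ separately. With (3.4), this gives
$$(\mu^\sharp)^\top\hat A^+\mu^\sharp=\max_y\big[2(\mu^\sharp)^\top y-y^\top\hat Ay\big]=2^d\big(\mu^\top S^{-1}\mu+\mu^\top\mu\big).$$
Define $\tilde S^{-1}$ by the same identity, with $\tilde A^+$ on the left. Since $\|S\|\le\|A\|\lesssim1$, we have $\mu^\top\mu\lesssim\mu^\top S^{-1}\mu$. Then (4.2) yields
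$$|\mu^\top(\tilde S^{-1}-S^{-1})\mu|\lesssim\epsilon'\mu^\top S^{-1}\mu,$$
which solves (C) for small $c$.

*Solution of (I).* Let $y_i=\phi_i(u^\sharp)$. By (3.7), $\|y\|_{\hat A}\lesssim\|u\|_A$. Testing (3.4) with $\psi_j$ gives
$$\hat b_j:=b^\sharp(\psi_j)=B_\rho(u^\sharp,\psi_j)-\sum_ic_iy_i\phi_i(\psi_j)=(\hat Ay)_j .$$
Since $\sum_j\psi_j=1$, we have $\sum_jf_{ij}=0$. For every $z\in\mathbb R^{\mathcal I}$, it follows that
$$\hat b^\top z=\sum_{i\ne j}\alpha_if_{ij}(z_j-z_i).$$
Define $\tilde b$ by this formula with the estimated $f_{ij}$. It is orthogonal to the constants. By Cauchy–Schwarz and Lemma 3.2,
$$|(\tilde b-\hat b)^\top z|\le\epsilon'\Big(\sum_{i,j}\alpha_i^2\eta_{ij}\Big)^{1/2}\Big(\sum_{i,j}\eta_{ij}(z_i-z_j)^2\Big)^{1/2}\lesssim\epsilon'\|F\|_{L^2}\|z\|_{\hat A}.$$
Let $\tilde y=\tilde A^+\tilde b$. Then $\tilde A(\tilde y-y)=(\tilde b-\hat b)+(\hat A-\tilde A)y$, and (4.2) gives $\|\tilde y-y\|_{\hat A}\lesssim\epsilon'\|u\|_A$.

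For $z\in\mathbb R^{\mathcal I}$, let $\Pi z\in\mathbb R^\Gamma$ be the odd part of $z|_{\Gamma^\sharp}$, restricted to $\Gamma$. Thus $\Pi y=u_\Gamma$. We claim that $\|\Pi z\|_S\lesssim\|z\|_{\hat A}$. Take the minimizer in (3.7) for $z$, and reset its nodal values on $\Gamma^\sharp$ to those of $z$. The resulting function has energy $\lesssim\|z\|_{\hat A}^2$, because $c_i=1$ on $\Gamma^\sharp$. Its odd part is a competitor in (3.2), which proves the claim.

Therefore $\tilde u=\Pi\tilde y$ solves (I) for small $c$. ∎

## 5. Lower bounds

We now show that a constant fraction of the elements within distance of order $\epsilon^{-1/d}$ of the interface each have a detectable effect on $S$. Only the scalar values $\rho\in\{1,\chi\}$ are used. All integrals are again over $\Omega$.

### 5.1. A family of hard coefficients

For an integer $m\ge1$, a *block of size $m$* is a cube $P=z+[-m,2m]^d\subset\overline\Omega$ with $z\in\mathbb Z^d$. Its *core* is $z+[0,m]^d$. It contains $M=(3m)^d$ elements.

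Let $q\in\{1,2\}$ with $q<d$. The block is *$q$-crossed* if, for some choice of $d-q$ coordinates, every slice of the core obtained by fixing them at integer values contains a point of $\Gamma$. A face gives $q=1$, and an edge in three dimensions gives $q=2$. Set
$$\lambda=1\ \text{ if }q=1,\qquad\lambda=1+\log m\ \text{ if }q=2.$$

Let $P_1,\dots,P_t$ be $q$-crossed blocks of size $m$ with disjoint interiors. For $\xi\in\{0,1\}^{tM}$, set $\rho_K=\chi^{\xi_K}$ in the blocks and $\rho=1$ elsewhere. Let $S_\xi$ be the corresponding Schur complement. We write $\xi^K$ for $\xi$ with bit $K$ flipped.

**Lemma 5.1 (Influential elements).** *There are loads $\mu_1,\dots,\mu_t\in\mathbb R^\Gamma$, independent of $\xi$, and a number $\theta\le1$ with $\theta\asymp1/\lambda$, such that the following hold for every $\xi$.*

1. *For all $g\in\mathbb R^\Gamma$, we have $\sum_i(\mu_i^\top g)^2\le\|g\|_{S_\xi}^2$.*
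2. *The energy $E_i(\xi)=\mu_i^\top S_\xi^{-1}\mu_i$ is at most $1$ and is nonincreasing in each bit.*
3. *At least $\theta M$ elements $K\subset P_i$ satisfy*
$$|E_i(\xi)-E_i(\xi^K)|\ge\Delta:=(1-1/\chi)\,\theta/M.$$

*Proof.* Fix $P=P_i$. Choose one point of $\Gamma$ in each of the $(m+1)^{d-q}$ slices, and call the resulting set $Z$. Let $x_s$ be one of the fixed coordinates, and put
$$\ell(x)=\frac{x_s-z_s}{m}-\frac12,\qquad \mu(v)=\frac1{|Z|}\sum_{x\in Z}\ell(x)v(x).$$
Then $\mu(1)=0$ and $\mu(\ell)\ge1/12$.

On a slice $T$, a $\mathbb Q_1$ function satisfies
$$\|v\|_{L^\infty(T)}^2\lesssim\lambda\,m^{2-q}\big(\|\nabla_Tv\|_{L^2(T)}^2+m^{-2}\|v\|_{L^2(T)}^2\big).$$
This is the Sobolev inequality for $q=1$, and the discrete Sobolev inequality [21, Sec. 4.6] for $q=2$.

On each element, $v$ and $\nabla_Tv$ are multilinear in the fixed coordinates. The sum of their squared norms over the slices is therefore bounded by a constant times their squared norm over the core. Subtract the mean of $v$ over the core, and apply the Cauchy–Schwarz and Poincaré inequalities. This gives
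$$|\mu(v)|\le C\lambda^{1/2}m^{1-d/2}\|\nabla v\|_{L^2(P)}.$$
Set $\mu_i=\mu/(C\lambda^{1/2}m^{1-d/2})$, so that $|\mu_i(v)|\le\|\nabla v\|_{L^2(P_i)}$. Items 1 and 2 follow from (3.2).

Let $u=A^{-1}\mu_i$ and $e_K=\|\nabla u\|_{L^2(K)}$. Then $\sum_Ke_K^2\le E_i(\xi)\le1$. Let $v_P\in V_L$ be the nodal interpolant of
$$\ell(x)\max\{0,\ 1-\operatorname{dist}(x,\text{core})/m\}.$$
It is supported in $P$, equals $\ell$ on the core, and satisfies $|\nabla v_P|\lesssim1/m$. Thus
$$\lambda^{-1/2}m^{d/2-1}\lesssim\mu_i(v_P)=a_\rho(u,v_P)\lesssim m^{-1}\sum_{K\subset P}e_K .$$
We write this as $\sum_{K\subset P}e_K\ge2\sqrt{\theta M}$, with $\theta\le1$ and $\theta\asymp1/\lambda$.

The elements with $e_K^2<\theta/M$ contribute at most $\sqrt{\theta M}$ to this sum. By Cauchy–Schwarz, at least $\theta M$ elements of $P$ satisfy $e_K^2\ge\theta/M$.

It remains to show that flipping $K$ changes $E_i$ by at least $(1-1/\chi)e_K^2$. If the flip lowers $\rho_K$, take $v=u$ in (3.2). This gives $E_i(\xi^K)\ge E_i(\xi)+(\chi-1)e_K^2$. If the flip raises $\rho_K$, let $\rho'$ be the new coefficient. For every $v\in V_L$,
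$$2\mu_i(v)-a_{\rho'}(v,v)=\int2\rho\nabla u\cdot\nabla v-\rho'|\nabla v|^2\le\int\frac{\rho^2}{\rho'}|\nabla u|^2=E_i(\xi)-(1-1/\chi)e_K^2 .$$
Maximizing over $v$ ends the proof. ∎

### 5.2. Quantum and classical lower bounds

**Theorem 5.2 (Lower bounds).** *Suppose that $t$ blocks of size $m$ with disjoint interiors are $q$-crossed by $\Gamma$. There are $\epsilon_1,\epsilon_2\in(0,1/4]$, depending only on $d$ and $\chi$, such that:*

*(a) If $\epsilon\le\epsilon_1\lambda^{-3/2}m^{-d}$, there is a load supported on $\Gamma$ for which (I) requires $\gtrsim tm^d/\lambda$ quantum queries. The same bound holds for (C).*

*(b) If $q=1$ and $\epsilon\le\epsilon_2m^{-d/2}$, every classical randomized algorithm for (C) makes $\gtrsim tm^d$ queries.*

*Proof of (a).* By Section 3.2, it suffices to treat (I) and then halve $\epsilon_1$.

*Choice of the load.* Let $b=\sum_js_j\mu_j$ with signs $s_j$, and put $G_i(\xi)=\mu_i^\top S_\xi^{-1}b$. Call a pair $(\xi,K)$ with $K\subset P_i$ *sensitive* if $|G_i(\xi)-G_i(\xi^K)|\ge\Delta$.

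This difference equals $s_i(E_i(\xi)-E_i(\xi^K))$ plus a term independent of $s_i$. For uniformly random signs, each pair given by item 3 of Lemma 5.1 is thus sensitive with probability at least $1/2$. Fix signs for which at least a fraction $\theta/2$ of all pairs is sensitive. By item 1, $\|u\|_A^2=b^\top u_\Gamma\le\sqrt t\,\|u\|_A$, so $\|u\|_A^2\le t$.

*Distinguishing neighbors.* Consider an algorithm with $T$ queries. Defer its measurements, and let $\Psi_\xi$ be its final state. Whenever it succeeds, item 1 gives
$$\sum_i\big(\mu_i^\top\tilde u-G_i(\xi)\big)^2\le\epsilon^2t.$$
Let $\pi_i(\xi)$ be the probability that it succeeds and that $|\mu_i^\top\tilde u-G_i(\xi)|\ge\Delta/2$. Then $\sum_i\pi_i(\xi)\le4\epsilon^2t/\Delta^2$.

By Markov's inequality, $\pi_i(\xi)+\pi_i(\xi^K)$ exceeds $1/6$ for at most a fraction $48\epsilon^2/\Delta^2$ of the pairs. This fraction is at most $\theta/4$ if $\epsilon\le\Delta\sqrt\theta/14$, which holds for a suitable $\epsilon_1$.

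At least a fraction $\theta/4$ of the pairs are therefore sensitive and satisfy $\pi_i(\xi)+\pi_i(\xi^K)\le1/6$. For such a pair, consider the event $|\mu_i^\top\tilde u-G_i(\xi)|<\Delta/2$. Its probability is at least $2/3-\pi_i(\xi)$ on input $\xi$, and at most $1/3+\pi_i(\xi^K)$ on input $\xi^K$. Hence $\|\Psi_\xi-\Psi_{\xi^K}\|\ge1/6$.

*Counting queries.* We conclude as in [20]. The oracle is affine in $\xi$, so $\Psi_\xi$ is a polynomial of degree at most $T$. Let $\hat\Psi_J$ be its Fourier coefficients on $\{0,1\}^{tM}$. By Parseval's identity,
$$\frac{\theta tM}{144}\le\sum_K\mathbb E_\xi\|\Psi_\xi-\Psi_{\xi^K}\|^2=4\sum_J|J|\,\|\hat\Psi_J\|^2\le4T .$$
This proves (a).

*Proof of (b).* Here $\theta\asymp1$. By averaging over the random bits, it suffices to consider a deterministic algorithm and a uniformly random $\xi$. Suppose that the algorithm makes at most $\theta tM/2$ queries.

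Condition on its transcript, which fixes $\tilde S$. In some block $P_i$, at most $\theta M/2$ elements have been read. Condition also on all the bits outside $P_i$. There remain $M'\in[M/2,M]$ independent uniform bits. By item 2, success requires that they belong to
$$\mathcal X=\{\xi\in\{0,1\}^{M'}:\ |E_i(\xi)-\mu_i^\top\tilde S^{-1}\mu_i|\le2\epsilon\}.$$

Call an edge of $\{0,1\}^{M'}$ *steep* if $E_i$ changes by at least $\Delta$ along it. By item 3, every vertex has at least $\theta M/2$ steep edges. Hence at least $|\mathcal X|\theta M/4$ steep edges have an endpoint in $\mathcal X$.

The function $E_i$ is monotone along any maximal chain. A chain therefore contains at most $4\epsilon/\Delta+2$ of these edges. A uniformly random maximal chain contains any given edge with probability at least
$$\Big(M'\binom{M'}{\lfloor M'/2\rfloor}\Big)^{-1}\ge\frac{2^{-M'}}{\sqrt M}.$$
Taking the expectation over the chain, we find
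$$2^{-M'}|\mathcal X|\le\frac4{\theta\sqrt M}\Big(\frac{4\epsilon}\Delta+2\Big)\lesssim\epsilon\sqrt M+\frac1{\sqrt M}.$$
This is less than $2/3$ when $\epsilon_2$ is small and $M$ exceeds a constant. For the remaining, bounded values of $M$, part (a) gives the result after decreasing $\epsilon_2$. ∎

### 5.3. Complexity of substructuring

We can now give the final result.

**Theorem 5.3 (Complexity of substructuring).** *Fix $d\ge2$ and $\chi>1$. In the geometry of Section 3.1, let $N\ge2$ and let $\Gamma$ be the interface (3.1). There is $\epsilon_0>0$, depending only on $d$ and $\chi$, such that the following holds for $0<\epsilon\le\epsilon_0$.*

*The quantum query complexities of (C), and of (I) for a worst-case load, are both*
$$\Theta\Big(\mathcal N\min\big\{1,\ \delta+h\,\epsilon^{-1/d}\big\}\Big).$$
*The classical randomized query complexity of (C) is*
$$\Omega\Big(\mathcal N\min\big\{1,\ \delta+h\,\epsilon^{-2/d}\big\}\Big).$$
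*The constants depend only on $d$ and $\chi$.*

*Proof.* For $R\ge1$, the number of elements with $d_\Gamma(x_K)\le R$ is $\lesssim Nn^{d-1}(\nu+R)$. This follows from (3.1) if $R<n$, and it is trivial otherwise. Split (3.3) at the distances $R=2^j\epsilon^{-1/d}$. Since $d\ge2$,
$$\Lambda_\epsilon(\Gamma)\lesssim\sum_{j\ge0}2^{-jd}Nn^{d-1}\big(\nu+2^j\epsilon^{-1/d}\big)\lesssim\mathcal N\big(\delta+h\epsilon^{-1/d}\big).$$
Also $\Lambda_\epsilon(\Gamma)\lesssim\mathcal N$. Theorem 4.4 gives the upper bound.

For the lower bounds, let $\epsilon_0=\min\{\epsilon_1,\epsilon_2\}$, and assume without loss of generality that $N_1\ge2$. The hyperplanes $x_1=j(n-\nu)$, $1\le j<N_1$, are at distance at least $n/2$ from each other and from the parallel faces of $\Omega$. For $1\le m\le n/6$, we can place along them
$$t=(N_1-1)\prod_{s\ge2}\lfloor n_s/3m\rfloor\gtrsim N(n/m)^{d-1}$$
$1$-crossed blocks with disjoint interiors. Theorem 5.2 then gives the lower bound $\gtrsim Nn^{d-1}m$, with
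$$m=\min\big\{\lfloor n/6\rfloor,\lfloor(\epsilon_1/\epsilon)^{1/d}\rfloor\big\}\quad\text{or}\quad m=\min\big\{\lfloor n/6\rfloor,\lfloor(\epsilon_2/\epsilon)^{2/d}\rfloor\big\}$$
in the quantum and classical cases respectively.

To obtain the overlap term, take $m=1$ and the hyperplanes $x_1=j(n-\nu)+3l$ with $0\le3l\le\nu/4$. Their blocks have disjoint interiors, because $\nu/4+3\le n-\nu$. There are $\gtrsim Nn^{d-1}\nu$ of them, so Theorem 5.2(a) gives the lower bound $\gtrsim\mathcal N\delta$. The larger of the two bounds has the stated order. ∎

The exponent changes when only the subdomain edges are retained.

**Corollary 5.4 (Wirebasket).** *Fix $\chi>1$, and let $d=3$, $\delta=0$ and $N_1,N_2\ge2$. Let $\Gamma$ consist of the interior vertices with at least two coordinates in $n\mathbb Z$. For $\epsilon$ below a constant depending on $\chi$, the quantum query complexity $T$ of (C), or of (I) for a worst-case load, satisfies*
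$$\frac{\mathcal N\min\{1,h^2\epsilon^{-2/3}\}}{\log^2(1/\epsilon)}\lesssim T\lesssim\mathcal N\min\{1,h^2\epsilon^{-2/3}\}.$$

*Proof.* For $R\ge1$, the number of elements with $d_\Gamma(x_K)\le R$ is now $\lesssim NnR^2$. The same dyadic sum gives the upper bound.

For $m\le n/6$, the edges parallel to the third axis carry $t\gtrsim Nn/m$ blocks that are $2$-crossed and have disjoint interiors. Let $\bar\lambda=1+\log(1/\epsilon)$, and take
$$m=\min\big\{\lfloor n/6\rfloor,\ \lfloor(\epsilon_1/\epsilon)^{1/3}\bar\lambda^{-1/2}\rfloor\big\}.$$
Then $\lambda\le\bar\lambda$, and Theorem 5.2(a) gives $T\gtrsim Nnm^2/\bar\lambda$. ∎

**Remark 5.5 (Consequences for quantum domain decomposition).** The block-encoding $U_{D_\rho}$ of the coefficient in [10] can be implemented with two queries. The local BPX factors do not depend on $\rho$. Neither does the coarse factor, if it is omitted or built from $\rho=I$. A call to the preconditioned block-encoding then costs two queries. Theorem 5.3 thus bounds from below the number of such calls plus the number of other accesses to $\rho$, such as those made to form residuals or a coefficient-dependent preconditioner. Three consequences follow for the worst-case interface solve.

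- Its cost is linear in $N$, whatever the local solvers and the coarse space. This does not conflict with the expectation in [10] that $N$ can be replaced by the coloring constant, which concerns a single quantity of interest.
- For minimal overlap and $h^d\le\epsilon\le\epsilon_0$, its cost is $\Theta(|\Gamma|\epsilon^{-1/d})$. No iterative refinement scheme can bring the total down to $|\Gamma|\operatorname{polylog}(1/\epsilon)$.
- The optimal cost has no factor $L$ and no negative power of $\delta$. Both appear in the bound of [10, Sec. 4.4].

## 6. Conclusions

For fixed dimension and contrast, we have determined the quantum query complexity of substructuring on a Cartesian decomposition up to constant factors. It is the number of elements within $\epsilon^{-1/d}$ mesh widths of the interface. One worst-case interface solve is as expensive as the whole Schur complement. For the Schur complement, a classical algorithm needs at least of the order of the number of elements within $\epsilon^{-2/d}$ mesh widths.

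Several questions remain. Our algorithm uses general state conversion, and we have not proved that it has efficient circuits. Local BPX solves on the graded cubes are a natural candidate for an implementation. The hard load oscillates along the interface, so a fixed smooth load may be cheaper. We also leave open the dependence on the contrast, the exact classical complexity, and the cost of condensation onto the cross points.
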